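\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\IR}{\mathrm{IR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Globally Optimal Robust Recourse from Local Moments]{Globally Optimal Robust Recourse for Every Black Box from Local Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model-agnostic recourse methods often replace a black-box classifier by a local surrogate. The resulting recourse need not be valid for the black box, and a cheaper one may exist elsewhere. We show that both defects can be removed for every measurable classifier. Consider actions within $R$ standard deviations of the input, subject to a Gaussian perturbation with ambiguous mean and covariance. We prove that the class-conditional means and covariances of a dimension-free number of local samples control the rejection probability of all these actions at once. This yields a mixed-integer linear system that contains every action with worst-case rejection probability at most $\alpha$, and no action for which it exceeds $e^\eta\alpha$. Optimizing over the system gives a recourse that costs no more than the global optimum, for any cost and any actionability constraints. Up to logarithmic factors, the system has $R^4/\eta^2$ binary variables, whatever the dimension or the size of the model. We prove matching lower bounds for the number of integer variables, for the exponent of the query complexity and, under a standard hypothesis, for the running time. For convex action sets, the guarantee extends to arbitrary families of nonlinear future models.
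\end{abstract}

\maketitle

\section{Introduction}

A person who is refused a loan by a classifier should be told what to change in order to be accepted. Such a recommendation is called a \emph{recourse}~\cite{wachter,ustun}. It should be cheap, and it should obey actionability constraints, which are often of mixed-integer type. It should also survive imprecise implementation~\cite{probe} and updates of the model~\cite{roar}.

Existing optimality guarantees for robust recourse rely on the structure of the classifier. They cover generalized linear models~\cite{kyaw}, ellipsoidal approximations of the set of near-optimal models~\cite{ellice}, and trees or networks that are written out as integer programs~\cite{maragno}. In the last case, the number of integer variables grows with the model. For a general nonlinear classifier, the usual approach is to linearize. ROAR~\cite{roar} and DiRRAc~\cite{dirrac} solve a min-max problem around a LIME surrogate~\cite{lime}, and PROBE~\cite{probe} uses a first-order expansion of the rejection probability. The failure of linearized steps on curved boundaries is studied in~\cite{yueksel}.

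Bui, Nguyen, Yue and Nguyen~\cite{cvas} proposed to put the robustness into the surrogate. They label one local sample with the black box and keep only its class-conditional means and covariances. They then fit a hyperplane that is robust to covariance ambiguity. The recourse search becomes a plain minimization, to which integer constraints are easily added. Their experiments are favorable, but their theorems concern the hyperplane and say nothing about the black box. In fact, one local sample can be uninformative. For the classifier $\operatorname{sign}(z_1z_2z_3)$ and a ball centered at the origin, the two classes have identical means and covariances.

This leaves open whether their program can succeed in general. \emph{Is there a surrogate, built from first and second moments of local samples, that can stand in for an arbitrary black box in the robust recourse problem? If so, how large must it be?} We answer both questions for Gaussian ambiguity sets.

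\subsection{From Local Moments to Global Recourse}

Our generator keeps the three-stage design of~\cite{cvas}.
\begin{enumerate}
\item[(i)] A \emph{local sampler} is run at many random centers. At each center it records the mean and the covariance of the rejected points.
\item[(ii)] A \emph{surrogate} is assembled from these moments. They define a polyhedral seminorm, and the logarithm of the rejection probability turns out to be almost $1$-Lipschitz in this seminorm. A dimension-free number of its small balls cover all actions.
\item[(iii)] A \emph{recourse search} minimizes the cost over the balls that are found to be valid. It makes no queries and involves no inner maximization.
\end{enumerate}

The closest earlier technique is due to De, Mossel and Neeman~\cite{dmn} and Diakonikolas et al.~\cite{dkktz}. They use gradients of a smoothed function at random points to identify a relevant \emph{subspace}. In our problem such a subspace may need dimension exponential in $R^2$: consider a classifier that rejects whenever one of $e^{R^2/16}$ coordinates exceeds $R/2$. A grid on the subspace is then doubly exponential. Working with the seminorm of the gradients instead of their span removes one exponential and gives the optimal size. Randomized smoothing~\cite{cohen,mohapatra} bounds the same rejection probability from its value and derivatives at a single point, but these bounds do not determine it elsewhere. The principle that a small set of gradients makes a function simple comes from nonlinear large deviations~\cite{cd,eldan}. Other borrowed tools are credited where they appear.

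\subsection{Contributions}

To our knowledge, this is the first robust recourse method that is globally optimal for every classifier and makes a number of queries polynomial in the dimension $d$.
\begin{itemize}
\item \emph{Completeness of local moments.} A dimension-free number of local means and covariances controls the rejection probability under all admissible Gaussian laws (Theorem~\ref{thm:complete}). This gives a surrogate with a uniform relative error (Theorem~\ref{thm:surrogate}).
\item \emph{Globally optimal robust recourse.} The robust validity constraint of any black box can be replaced by a linear system with a dimension-free number of binary variables (Theorem~\ref{thm:main} and Corollary~\ref{cor:recourse}).
\item \emph{Nonlinear model shifts.} For convex action sets, a dimension-free number of future models decides robust feasibility for an entire family, with no convexity assumption on the models (Theorem~\ref{thm:helly}).
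\item \emph{Optimality.} The query exponent is exact (Theorem~\ref{thm:queries}), and it is governed by the regularization coefficients of~\cite{cvas}. The number of integer variables is optimal up to a constant factor among all mixed-integer convex formulations (Theorem~\ref{thm:integers}). The exponent of the running time is conditionally optimal up to logarithmic factors (Theorem~\ref{thm:time}).
\end{itemize}

Section~\ref{sec:surrogate} builds the surrogate, and Section~\ref{sec:recourse} applies it to recourse. Section~\ref{sec:examples} treats the four divergences of~\cite{cvas}, and Section~\ref{sec:lower} gives the lower bounds. The proofs are collected in the appendix.

\section{Local-Moment Surrogate}\label{sec:surrogate}

A \emph{black box} $f$ answers a query $z\in\R^d$ with $-1$ (reject) or $+1$ (accept). Answers may be random. They are independent across queries, and $g(z)=\PP(f(z)=-1)$ is an arbitrary Borel function. This covers a fixed classifier, and also a simulator that answers each query with a freshly drawn future model. Following~\cite{probe}, we define the \emph{invalidation rate}
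\[
\IR(m,\Sigma)=\E\,g(Z),\qquad Z\sim\mc N(m,\Sigma).
\]
Some randomness in $Z$ is indispensable, since no finite number of queries can find an isolated accepted point.

We choose coordinates in which the input is the origin and the nominal covariance is $I$. Let $B_R$ be the closed Euclidean ball of radius $R\ge1$. The covariance ranges over a closed convex set $\mc U$ that contains $I$ and satisfies
\begin{equation}\label{eq:U}
\lambda I\preceq\Sigma\preceq\kappa^2I,\qquad \|\Sigma-I\|_F\le b\qquad\text{for all }\Sigma\in\mc U,
\end{equation}
where $0<\lambda\le1\le\kappa$. Fix a target rate $\alpha\in(0,1)$, an accuracy $\eta>0$ and a slack $\theta\in(0,1)$. The letters $C$ and $c$ denote positive constants that depend only on $(\theta,\lambda,\kappa,b)$ and may change between occurrences. We write
\[
q=\sqrt{2\log(1/\alpha)},\qquad \omega=\frac{\eta}{20},\qquad \zeta=\frac{\min\{\eta,1\}}{20},\qquad \ell=\log\frac{R}{\alpha\zeta}.
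\]
Our bounds are expressed through two quantities, neither of which depends on $d$ or $f$:
\[
N_\star=C\zeta^{-C}\exp\Big(\frac{1+\theta}{2}(R+\kappa q)^2\Big),\qquad
K=\frac{\ell\,(R^2+\ell)^2}{\eta^2}.
\]
Rates far below $\alpha$ need not be resolved, so we approximate the function
\[
\Lambda(m,\Sigma)=\log\big(\IR(m,\Sigma)+\zeta\alpha\big).
\]

\subsection{Completeness of Local Moments}

The sampler has parameters $s,N,n,U_1,U_2$ and performs $N$ independent trials. A trial draws a center $a\sim\mc N(0,(1-s)I)$ and queries one point from $\mc N(a,sI)$. If this point is accepted, the trial ends. Otherwise, it keeps querying points from $\mc N(a,sI)$ until $n$ further points have been rejected. From their mean $\wh\mu$ and covariance $\wh\Sigma$ (normalized by $n$), it forms
\[
u=\frac{\wh\mu-a}{s},\qquad
H=\frac{\wh\Sigma+(\wh\mu-a)(\wh\mu-a)^\top-sI}{2s^2}.
\]
The pair is recorded if $\|u\|\le U_1$ and $\|H\|_F\le U_2$. The recorded pairs $(u_j,H_j)$ define the seminorms
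\[
p_1(v)=\max_j|\ip{u_j}{v}|,\qquad p_2(S)=\max_j|\ip{H_j}{S}|,
\]
which are zero if nothing is recorded.

\begin{theorem}[Completeness]\label{thm:complete}
Let $0<\delta\le1/10$. The parameters can be chosen independently of $f$, with $U_1\le C\sqrt\ell$, $U_2\le C\ell$ and $N\le N_\star\log(1/\delta)$, so that the following holds. The sampler makes at most $d^2N_\star\log(1/\delta)$ queries in expectation. With probability at least $1-\delta$, all $(m,\Sigma)$ and $(m',\Sigma')$ in $B_R\times\mc U$ satisfy
\begin{equation}\label{eq:lip}
|\Lambda(m,\Sigma)-\Lambda(m',\Sigma')|\le p_1(m-m')+p_2(\Sigma-\Sigma')+\zeta.
\end{equation}
\end{theorem}

When $\mc U=\{I\}$, the matrices $H$ are not needed. In that case $d^2$ improves to $d$, here and in all upper bounds below.

The reason behind~\eqref{eq:lip} is as follows. The gradient of $\log\IR$ at any point is a weighted average, over the center $a$, of the expected pair $(u,H)$. Moving the point changes the weights but not the pairs. Hence one collection of pairs bounds every gradient. The pairs have dimension-free norms, and this is why the collection can have a dimension-free size.

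\subsection{Construction of the Surrogate}

To use~\eqref{eq:lip}, we cover the parameter set in the two seminorms. The next lemma is the perceptron covering argument of Zhang~\cite{zhang}, with a projection added.

\begin{lemma}[Covering]\label{lem:cover}
Let $\mc C$ be a closed convex subset of a Euclidean space that lies within distance $r$ of a point $y_0\in\mc C$. Let $\xi_1,\dots,\xi_N$ have norm at most $U$, and let $h>0$. Define the \emph{children} of $y\in\mc C$ as the projections onto $\mc C$ of the $2N$ points $y\pm h\xi_j/U^2$.
\begin{enumerate}
\item[(i)] If $v\in\mc C$ and $\max_j|\ip{\xi_j}{v-y}|>h$, then some child $y'$ satisfies $\|v-y'\|^2<\|v-y\|^2-h^2/U^2$.
\item[(ii)] Let $\mc Y$ consist of $y_0$ and its descendants up to generation $T=\lfloor r^2U^2/h^2\rfloor$. Then $|\mc Y|\le(2N+1)^T$, and every $v\in\mc C$ has some $y\in\mc Y$ with $\max_j|\ip{\xi_j}{v-y}|\le h$.
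\end{enumerate}
\end{lemma}

We write $\mc Y(\mc C)$ for this cover with $h=\omega$. For a set of vectors we use the $u_j$ and $y_0=0$. For $\mc U$ we use the $H_j$ and $y_0=I$. The values of $\Lambda$ on $\mc Y(B_R)\times\mc Y(\mc U)$ are then estimated from one further sample.

\begin{theorem}[Uniform surrogate]\label{thm:surrogate}
With at most $d^2N_\star$ queries, one can construct seminorms $p_1,p_2$ and a function $\wh\Lambda$ with at most $e^{CK}$ values such that, with probability at least $0.9$, inequality~\eqref{eq:lip} holds and
\[
|\wh\Lambda-\Lambda|\le4\omega\quad\text{on all of }B_R\times\mc U.
\]
The construction takes $\mathrm{poly}(d,N_\star)\,e^{CK}$ real arithmetic operations and projections onto $\mc U$.
\end{theorem}

\section{Globally Optimal Recourse under Model Shifts}\label{sec:recourse}

Let the actions form a set $\mc A\subseteq B_r$, where $r\le R$. Let $\mc D\subseteq B_{R-r}$ be a closed convex set containing $0$, which describes translations of the decision boundary. The worst-case invalidation rate of an action $x\in B_r$ is
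\begin{equation}\label{eq:W}
W(x)=\sup_{\Delta\in\mc D,\ \Sigma\in\mc U}\IR(x+\Delta,\Sigma).
\end{equation}
The supremum over $\Sigma$ has the form of the inner problem of the Gaussian-robust model in~\cite{cvas}, with the black box in place of a hyperplane. The ambiguity there concerns the data clusters, whereas here it concerns the perturbation of the recourse. We wish to solve
\begin{equation}\label{eq:P}
\mathrm{OPT}(\alpha)=\inf\{\mathrm{cost}(x):\ x\in\mc A,\ W(x)\le\alpha\}.
\end{equation}
In general, both~\eqref{eq:W} and~\eqref{eq:P} are nonconvex problems.

\subsection{Mixed-Integer Reformulation}

We call a point $y\in\mc Y(B_r)$ \emph{safe} if
\[
\wh w(y):=\max_{\Delta\in\mc Y(\mc D),\ \Sigma\in\mc Y(\mc U)}\wh\Lambda(y+\Delta,\Sigma)\le\log\big((1+\zeta)\alpha\big)+9\omega.
\]
Give the safe points distinct labels $e(y)\in\{0,1\}^k$, with $k$ as small as possible. Let $V$ be the set of all $x$ for which the following system has a solution $\pi$:
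\begin{equation}\label{eq:milp}
\pi\ge0,\qquad\sum_{y}\pi_y=1,\qquad\sum_y\pi_y\,e(y)\in\{0,1\}^k,\qquad
\Big|\Big\langle u_j,\,x-\sum_y\pi_y\,y\Big\rangle\Big|\le\omega\quad\forall j.
\end{equation}
The sums run over the safe points. This is a linear system with $k$ binary variables, in the logarithmic style of~\cite{vn}. Our main result states that it represents the robust validity constraint.

\begin{theorem}[Robust counterpart of a black box]\label{thm:main}
For every black box, system~\eqref{eq:milp} has $k\le CK$ binary variables. It is computed with at most $d^2N_\star$ queries and $\mathrm{poly}(d,N_\star)\,e^{CK}$ operations and projections onto $\mc D$ and $\mc U$. With probability at least $0.9$,
\begin{equation}\label{eq:sandwich}
\{x\in B_r:W(x)\le\alpha\}\ \subseteq\ V\cap B_r\ \subseteq\ \{x\in B_r:W(x)\le e^\eta\alpha\}.
\end{equation}
\end{theorem}

\begin{corollary}[Global optimality]\label{cor:recourse}
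Suppose that~\eqref{eq:sandwich} holds. Then, for every set $\mc A\subseteq B_r$ and every cost function, any minimizer $x_r$ of the cost over $\mc A\cap V$ satisfies
\[
\mathrm{cost}(x_r)\le\mathrm{OPT}(\alpha)\qquad\text{and}\qquad W(x_r)\le e^\eta\alpha.
\]
If $\mc A\cap V$ is empty, then problem~\eqref{eq:P} is infeasible.
\end{corollary}

The actionability constraints are met exactly, and the user may change the cost or the constraints without new queries. With the $\ell_1$ cost and the constraints of~\cite{ustun}, the search is one mixed-integer linear program. For a convex cost and a convex action set, it splits into $e^{CK}$ convex programs.

\subsection{Arbitrary Families of Future Models}

Now let $\mc F$ be any family of black boxes, such as all networks whose weights are near the current ones. Write $W_f$ for the rate~\eqref{eq:W} of $f$, and put $W_{\mc F}=\sup_{f\in\mc F}W_f$. As in cutting-set methods~\cite{mb}, we access $\mc F$ through an oracle. At a point $y$, the oracle either confirms that $W_{\mc F}(y)\le e^\eta\alpha$, or gives query access to some $f\in\mc F$ with $W_f(y)\ge e^{\eta/2}\alpha$.

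\begin{theorem}[Nonlinear model shifts]\label{thm:helly}
Let $\mc A\subseteq B_r$ be nonempty, closed and convex.
\begin{enumerate}
\item[(i)] Suppose that $W_{\mc F}\le\alpha$ somewhere on $\mc A$. Then a point $x\in\mc A$ with $W_{\mc F}(x)\le e^\eta\alpha$ can be found, with probability at least $0.9$, using $e^{CK}$ oracle calls and $d^2N_\star$ expected queries per call.
\item[(ii)] Suppose that every subfamily $\mc F'$ of at most $e^{CK}$ models satisfies $W_{\mc F'}\le\alpha$ somewhere on $\mc A$. Then $W_{\mc F}\le e^\eta\alpha$ somewhere on $\mc A$.
\end{enumerate}
\end{theorem}

A convex cost can be minimized by applying (i) to its sublevel sets. Part (ii) resembles the dimension-free Helly theorem of~\cite{abmt}, but the sets $\{W_f\le\alpha\}$ need not be convex. The convexity of $\mc A$ cannot be dropped. To see this, take $\mc D=\{0\}$ and $\mc U=\{I\}$, let $\mc A$ be the sphere of radius $R$, and let $f_w$ reject $\{z:\ip wz\ge R\}$ for each unit vector $w$. Any $d-1$ of these models share an action with rate at most $e^{-R^2/2}$, yet $W_{\mc F}=1/2$ on $\mc A$.

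\section{Examples of Ambiguity Sets}\label{sec:examples}

With nominal covariance $I$, each ambiguity set of~\cite{cvas} has the form
\[
\mc U=\Big\{\Sigma:\sum\nolimits_i\varphi(t_i)\le\rho\Big\},
\]
where $t_1,\dots,t_d$ are the eigenvalues of $\Sigma$.
\begin{center}
\begin{tabular}{llll}
\toprule
Divergence & $\varphi(t)$ & Radius & $\kappa$\\
\midrule
Quadratic & $(t-1)^2$ & $0<\rho<1$ & $(1+\sqrt\rho)^{1/2}$\\
Bures & $(\sqrt t-1)^2$ & $0<\rho<1$ & $1+\sqrt\rho$\\
Squared Fisher--Rao & $\log^2t$ & $0<\rho\le1$ & $\exp(\sqrt\rho/2)$\\
LogDet & $t-1-\log t$ & $\rho>0$ & the root $\kappa>1$ of $\varphi(\kappa^2)=\rho$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $\{\varphi\le\rho\}$ is an interval $[\lambda,\kappa^2]$ with $\lambda>0$. On this interval $\varphi$ is convex and bounded below by a positive multiple of $(t-1)^2$. Hence $\mc U$ is convex and satisfies~\eqref{eq:U} with constants that depend only on $\rho$. A projection onto $\mc U$ reduces to an eigendecomposition and a separable convex problem.

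The number $\kappa$ is the worst-case standard deviation along a unit vector. In~\cite{cvas} this quantity regularizes the linear surrogate. Theorems~\ref{thm:main} and~\ref{thm:queries} show that it also determines the query exponent $(R+\kappa q)^2/2$ for nonlinear models.

\section{Optimality of the Surrogate}\label{sec:lower}

Our method is exponential in $R^2$ in queries and exponential in $K$ in time. We now show that these costs belong to the problem. The algorithms below may be adaptive and randomized, and must succeed with probability at least $2/3$ on every deterministic classifier.

\begin{theorem}[Queries]\label{thm:queries}
Let $\mc U$ be $\{I\}$, with $\kappa=1$, or a set from Section~\ref{sec:examples}. Let $\mc D=B_{R-r}$, $\alpha\le1/8$, $\eta\le1$ and $d\ge C(R+\kappa q)^2$.
\begin{enumerate}
\item[(i)] Producing any set $V$ that satisfies~\eqref{eq:sandwich} requires $c\exp\big(\frac{1-\theta}2(R+\kappa q)^2\big)$ queries.
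\item[(ii)] Let $R>q+2$. Distinguishing $\min_{x\in B_R}\IR(x,I)\le\alpha$ from $\IR\equiv1$ requires $c\exp\big(\frac{1-\theta}2(R-q-2)^2\big)$ queries.
\item[(iii)] Approximating $\IR$ on $B_R\times\mc U$ within a sufficiently small constant requires $cd$ queries if $\mc U=\{I\}$, and $cd^2$ queries otherwise.
\end{enumerate}
\end{theorem}

By part (ii), the factor $e^{R^2/2}$ is essentially needed even to decide a single recourse problem without ambiguity.

Next, say that $V$ has a \emph{formulation with $k$ integer variables} if
\[
V=\{x:(x,x',z)\in\Omega\text{ for some }x'\text{ and some }z\in\mathbb Z^k\}
\]
for a convex set $\Omega$. There may be any number of continuous variables $x'$.

\begin{theorem}[Integer variables]\label{thm:integers}
Let $\mc D=\{0\}$, $\mc U=\{I\}$ and $r=R$. Suppose that $4\le\log(1/\alpha)\le R^2$, $\eta\le c\log(1/\alpha)$ and $d\ge R^4\log(1/\alpha)/\eta^2$. There is a classifier for which every formulation of every set $V$ satisfying~\eqref{eq:sandwich} has at least
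\[
c\,R^4\log(1/\alpha)/\eta^2
\]
integer variables.
\end{theorem}

If in addition $\log(R/\zeta)=O(\log(1/\alpha))$, this bound is of order $K$. Theorem~\ref{thm:main} is then optimal up to a constant factor.

\begin{theorem}[Running time]\label{thm:time}
For every $D\ge1$ and $\varepsilon>0$ there is $c'>0$ with the following property. Let $S$ be the Laplacian of a multigraph on $d$ vertices with degrees in $[1,D]$, and let $f$ reject $z$ exactly when $z^\top Sz<\Tr S$. Let $R\ge1$ with $R^4=o(d)$, and put $\eta=c'R^2/\sqrt d$ and $\mc A=[-R/\sqrt d,R/\sqrt d]^d$. For large $d$, any $x\in\mc A$ with
\[
\IR(x,I)\le e^{2\eta}\min_{x'\in\mc A}\IR(x',I)
\]
can be rounded in polynomial time to a cut within $\varepsilon d$ of the maximum.
\end{theorem}

Such a point is obtained by solving the recourse problem, in the sense of Corollary~\ref{cor:recourse}, for each $\alpha$ in a grid of ratio $e^\eta$ in $[1/4,1)$. The randomized Gap Exponential Time Hypothesis~\cite{dinur,mr}, through the linear-size reductions of~\cite{py}, implies that for some $D$ and $\varepsilon$ such cuts cannot be found in time $2^{o(d)}$. Under this hypothesis, no algorithm runs in time $\mathrm{poly}(d,e^{R^2})\,2^{o(R^4/\eta^2)}$, even for a quadratic classifier and box constraints.

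\section{Conclusions}

First and second moments of local samples suffice for robust recourse against any black box, provided that they are collected at many random centers. They reduce the min-max problem to one mixed-integer program that is valid for all costs and constraints. We determined both the query exponent and the number of integer variables that this requires. The results are theoretical: we did not optimize constants or run experiments. They assume Gaussian perturbations, and the lower bounds show that actions many standard deviations away cannot be handled efficiently without assumptions on the classifier.

\appendix

\section{Proofs}

Throughout, $G$ is a standard Gaussian vector, $\Phi$ is the standard normal distribution function, and $\nu(h)=\int h\,d\nu$.

\subsection{Proofs of Section~\ref{sec:surrogate}}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Choose $j$ and a sign with $\pm\ip{\xi_j}{v-y}>h$. Projection onto $\mc C$ does not increase the distance to $v$. The corresponding child therefore satisfies
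\[
\|v-y'\|^2<\|v-y\|^2-2h^2/U^2+h^2/U^2,
\]
which is (i). Starting from $y_0$, this step cannot be taken $T+1$ times, because $(T+1)h^2/U^2>r^2$. This gives (ii).
\end{proof}

We need three more lemmas for Theorem~\ref{thm:complete}. The first uses the classical symmetrization argument of Vapnik and Chervonenkis.

\begin{lemma}[Sample maxima]\label{lem:max}
Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d.\ vectors of norm at most $U$. Let $r,h>0$, $T=4r^2U^2/h^2$ and $N\tau\ge8$. With probability at least $1-2(4N+1)^T2^{-N\tau/2}$, every $v$ with $\|v\|\le r$ satisfies
\[
\PP_\xi\big(|\ip\xi v|>\max\nolimits_j|\ip{\xi_j}v|+h\big)\le\tau.
\]
\end{lemma}

\begin{proof}
The left side is lower semicontinuous in $v$, so the failure event is measurable. Draw a second sample of size $N$. Suppose that some $v$ fails. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $k=\lceil N\tau/2\rceil$ points $\xi'$ of the second sample satisfy $|\ip{\xi'}v|>\max_j|\ip{\xi_j}v|+h$.

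Apply Lemma~\ref{lem:cover} to the ball of radius $r$, with all $2N$ points and accuracy $h/2$. The cover has at most $(4N+1)^T$ elements and does not depend on the order of the points. Let $y$ be the element that approximates $v$. Then the $k$ largest values of $|\ip\cdot y|$ all belong to the second sample.

Now condition on the pooled points and split them into two halves uniformly at random. For a fixed $y$, the last event has probability at most $2^{-k}$. A union bound over $y$ completes the proof.
\end{proof}

We fix the notation
\[
s=\frac{\theta\lambda}8,\qquad \Gamma=\frac{2(R+q)}\zeta,\qquad L=\frac{q^2}2+C_0\log\Gamma,
\]
where the constant $C_0\ge1$ is chosen below. Note that $L\le C\ell$. Let
\[
F(a)=\E\,g(a+\sqrt s\,G),\qquad \nu_{m,\Sigma}=\mc N(m,\Sigma-sI),\qquad\nu_0=\nu_{0,I}.
\]
Then $\IR(m,\Sigma)=\nu_{m,\Sigma}(F)$, and the centers of the sampler have law $\nu_0$.

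\begin{lemma}[Change of measure]\label{lem:change}
There is $\tau\in(0,1)$, with
\[
\log(1/\tau)=\tfrac12(1+3\theta/5)\big(R+\kappa\sqrt{2L}\big)^2+C,
\]
such that the following holds for all $(m,\Sigma)\in B_R\times\mc U$. If $h:\R^d\to[0,1]$ is Borel and $\nu_0(h)\le\tau$, then $\nu_{m,\Sigma}(h)\le e^{-L}$.
\end{lemma}

\begin{proof}
Rescale space by $(1-s)^{-1/2}$. Then $\nu_0$ becomes standard and $\nu=\nu_{m,\Sigma}$ becomes $\mc N(\tilde m,\tilde\Sigma)$. Put $\tilde R=R/\sqrt{1-s}$ and $\tilde\kappa=\kappa/\sqrt{1-s}$. We have $\|\tilde m\|\le\tilde R$. The eigenvalues $1+e_i$ of $\tilde\Sigma$ lie in $[\lambda/2,\tilde\kappa^2]$, and $\sum_ie_i^2\le4b^2$.

For $t\in[\theta/8,1-\theta/8]$, define $\beta$ by $\beta/(1+\beta)=t/\tilde\kappa^2$. Then $\beta\le8/\theta$, and
\[
M:=(1+\beta)I-\beta\tilde\Sigma\succeq(1+\beta)(1-t)I\succeq(\theta/8)I.
\]
Let $J=d\nu/d\nu_0$. A Gaussian integral gives
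\[
\log\nu_0(J^{1+\beta})=\frac{\beta(1+\beta)}2\,\tilde m^\top M^{-1}\tilde m-\frac12\sum_i\big[\beta\log(1+e_i)+\log(1-\beta e_i)\big].
\]
Apply $\log(1+x)\ge x-x^2/(1+x)$ to both logarithms. The linear terms cancel, so
\[
\log\nu_0(J^{1+\beta})\le\frac{\beta\tilde R^2}{2(1-t)}+\frac12\sum_i\Big[\frac{\beta e_i^2}{1+e_i}+\frac{\beta^2e_i^2}{1-\beta e_i}\Big]\le\beta\Big[\frac{\tilde R^2}{2(1-t)}+C\Big].
\]
By H\"older's inequality and $0\le h\le1$,
\[
\log\nu(h)\le\frac t{\tilde\kappa^2}\Big[\log\nu_0(h)+\frac{\tilde R^2}{2(1-t)}+C\Big].
\]
It therefore suffices that $\log(1/\tau)\ge\tilde\kappa^2L/t+\tilde R^2/(2(1-t))+C$. Let $t_*=\kappa\sqrt{2L}/(R+\kappa\sqrt{2L})$ and take $t=\theta/8+(1-\theta/4)t_*$. The first two terms then sum to at most
\[
\frac{(R+\kappa\sqrt{2L})^2}{2(1-\theta/4)(1-s)}\le\frac12(1+3\theta/5)\big(R+\kappa\sqrt{2L}\big)^2.\qedhere
\]
\end{proof}

Since $\sqrt{2L}\le q+\sqrt{2C_0\log\Gamma}$, we have $(R+\kappa\sqrt{2L})^2\le(1+\theta/8)(R+\kappa q)^2+C\log\Gamma$. Also $(1+3\theta/5)(1+\theta/8)\le1+4\theta/5$. The remaining slack $\theta/5$ absorbs any fixed power of $R+q$. Hence, for every fixed $C'$ and a suitable constant in the definition of $N_\star$,
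\begin{equation}\label{eq:absorb}
\Gamma^{C'}/\tau\le N_\star.
\end{equation}

If $g=0$ almost everywhere, then $\Lambda$ is constant and every trial ends after one query. We may therefore assume that $F>0$ everywhere. Let $\E_a$ denote expectation conditional on the rejection of $a+\sqrt s\,G$. Differentiating the Gaussian kernel gives
\[
\bar u(a):=\frac{\E_aG}{\sqrt s}=\frac{\nabla F(a)}{F(a)},\qquad
\bar H(a):=\frac{\E_aGG^\top-I}{2s}=\frac{\nabla^2F(a)}{2F(a)}.
\]
The pair $(u,H)$ of a trial is an average of $n$ independent unbiased estimates of $(\bar u(a),\bar H(a))$. The next lemma consists of standard Gaussian level inequalities.

\begin{lemma}[Size of the local moments]\label{lem:level}
Let $l=\log(1/F(a))$. Then $\|\bar u(a)\|\le\sqrt{2l/s}$ and $\|\bar H(a)\|_F\le(2l+1)/s$. Moreover, $\E_a\|G\|^{2i}\le C(d+l)^i$ for $i=1,2$.
\end{lemma}

\begin{proof}
The conditional law of $G$ has density at most $e^l$ with respect to the standard Gaussian. Jensen's inequality gives $t\,\E_aX\le l+\log\E e^{tX}$ for $t>0$ and any function $X$ of $G$.

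For $X=\ip vG$ with $\|v\|=1$, optimizing over $t$ yields $\E_aX\le\sqrt{2l}$. For $X=G^\top SG-\Tr S$ with $S$ symmetric and $\|S\|_F=1$, we have $\log\E e^{tX}\le t^2/(1-2t)$ for $t<1/2$. Taking $t=1/4$ yields $\E_aX\le4l+1/2$. These are the first two claims.

Finally, $\E e^{\|G\|^2/4}=2^{d/2}$. Thus the event $\|G\|^2>2d+4l+4t$ has conditional probability at most $e^{-t}$, and the last claim follows by integration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Parameters.} By Lemma~\ref{lem:level}, there is a constant $C_1\ge8$, independent of $C_0$, such that
\begin{equation}\label{eq:crude}
|\ip{\bar u(a)}v|+|\ip{\bar H(a)}S|\le\tfrac12C_1R\,\big(1+\log(1/F(a))\big)
\end{equation}
whenever $\|v\|\le2R$ and $\|S\|_F\le2b$. We have $e^{-L}=\alpha\Gamma^{-C_0}$, $1+L\le(1+C_0)\Gamma^2$ and $R/\zeta^2\le\Gamma^3$. So we can fix $C_0$ such that
\begin{equation}\label{eq:L}
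C_1R(1+L)e^{-L}\le\zeta^2\alpha.
\end{equation}
For a large constant $C_2$, set
\[
U_1=\sqrt{2L/s}+1,\quad U_2=\frac{2L+1}s+1,\quad n=\lceil d^2\Gamma^{C_2}\rceil,\quad N=\Big\lceil\frac{\Gamma^{C_2}\log(1/\delta)}\tau\Big\rceil.
\]
Given its center $a$, a trial makes $1+F(a)\cdot n/F(a)=n+1$ queries in expectation. The bounds on $N$ and on the number of queries now follow from~\eqref{eq:absorb}.

\emph{Good trials.} Call a trial \emph{good} if its first query is rejected, $F(a)\ge e^{-L}$, and
\[
\|u-\bar u(a)\|\le\frac\zeta{16R},\qquad\|H-\bar H(a)\|_F\le\frac\zeta{16(1+b)}.
\]
By Lemma~\ref{lem:level}, every good trial is recorded. Condition on a center with $F(a)\ge e^{-L}$ and on a first rejection. The mean squared errors of $u$ and $H$ are then at most $C(d+L)/n$ and $C(d+L)^2/n$. For large $C_2$, the trial is therefore good with conditional probability at least $1/2$. If $\mc U=\{I\}$, we omit $H$ altogether, and $n=\lceil d\Gamma^{C_2}\rceil$ suffices.

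Apply Lemma~\ref{lem:max} with margin $\zeta/8$ and level $\tau/4$, first to $\xi=\bar u(a)\mathbf 1_{\rm good}$ with radius $2R$, and then to $\xi=\bar H(a)\mathbf 1_{\rm good}$ with radius $2b$. Both $T$ and $\log(1/\tau)$ are bounded by fixed powers of $\Gamma$. For large $C_2$, both conclusions thus hold together with probability at least $1-\delta$. We assume this from now on.

\emph{Exceptional centers.} Fix two points of $B_R\times\mc U$, and put $v=m-m'$ and $S=\Sigma-\Sigma'$. Define
\begin{align*}
E_1&=\{a:F(a)\ge e^{-L},\ |\ip{\bar u(a)}v|>p_1(v)+\zeta/4\},\\
E_2&=\{a:F(a)\ge e^{-L},\ |\ip{\bar H(a)}S|>p_2(S)+\zeta/4\}.
\end{align*}
Each good trial among our $N$ trials has $|\ip{\bar u(a)}v|\le p_1(v)+\zeta/8$. By Lemma~\ref{lem:max}, a fresh trial is good and has its center in $E_1$ with probability at most $\tau/4$. This probability is at least $\frac12\nu_0(F\mathbf 1_{E_1})$. The same argument applies to $E_2$. Therefore $E=E_1\cup E_2$ satisfies $\nu_0(F\mathbf 1_E)\le\tau$.

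\emph{Interpolation.} For $t\in[0,1]$, let $\nu^t=\nu_{m'+tv,\,\Sigma'+tS}$ and $\psi(t)=\nu^t(F)$. The parameters of $\nu^t$ stay in the convex set $B_R\times\mc U$. Lemma~\ref{lem:change} thus gives $\nu^t(F\mathbf 1_E)\le e^{-L}$. The function $F$ is smooth with bounded derivatives, so the Gaussian interpolation formula gives
\[
\psi'(t)=\nu^t\big(\ip{\nabla F}v+\tfrac12\ip{\nabla^2F}S\big)=\nu^t\big(F\,[\ip{\bar u}v+\ip{\bar H}S]\big).
\]
We split this integral into three parts.
\begin{itemize}
\item On $E$, inequality~\eqref{eq:crude} bounds the contribution by $\frac12C_1R(1+L)e^{-L}$.
\item On $\{F<e^{-L}\}$, the same bound holds, since $x(1+\log(1/x))$ increases on $(0,1]$.
\item Elsewhere, the bracket is at most $p_1(v)+p_2(S)+\zeta/2$ in absolute value.
\end{itemize}
Together with~\eqref{eq:L}, this shows that
\[
|\psi'(t)|\le\big(p_1(v)+p_2(S)+\zeta/2\big)\psi(t)+\zeta^2\alpha\le\big(p_1(v)+p_2(S)+\zeta\big)\big(\psi(t)+\zeta\alpha\big).
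\]
Dividing by $\psi(t)+\zeta\alpha$ and integrating over $[0,1]$ proves~\eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
Run the sampler with $\delta=1/50$. Stop it if it exceeds $50$ times the bound on its expected number of queries. With probability at least $0.96$, it finishes and~\eqref{eq:lip} holds.

We have $\log(2N+1)\le C(R^2+\ell)$. In Lemma~\ref{lem:cover}, the number of generations is at most $CR^2\ell/\eta^2$ for a subset of $B_R$, and at most $C\ell^2/\eta^2$ for $\mc U$. Hence each cover has at most $e^{CK}$ elements.

Draw $N'$ fresh centers $a_i\sim\nu_0$ and query one point $z_i\sim\mc N(a_i,sI)$ for each. Fix a pair $(y,\Sigma)\in\mc Y(B_R)\times\mc Y(\mc U)$, and let $\nu=\nu_{y,\Sigma}$ and $J=d\nu/d\nu_0$. With $J_0=2e^{-L}/\tau$, we estimate $\iota=\IR(y,\Sigma)$ by
\[
\wh\iota=\frac1{N'}\sum_i\mathbf 1\{f(z_i)=-1\}\min\{J(a_i),J_0\}.
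\]
Then $0\le\iota-\E\wh\iota\le\nu(J>J_0)$. We claim that $\nu(J>J_0)\le2e^{-L}$. Otherwise, some multiple $h\le1$ of $\mathbf 1\{J>J_0\}$ has $\nu(h)=2e^{-L}$ and $\nu_0(h)\le\nu(h)/J_0=\tau$. This contradicts Lemma~\ref{lem:change}.

By~\eqref{eq:L}, the bias is thus at most $\zeta^2\alpha/4$, and $J_0\le\zeta^2\alpha/(4\tau)$. Each summand lies in $[0,J_0]$ and has variance at most $J_0\iota$. Bernstein's inequality gives
\[
\PP\Big(|\wh\iota-\E\wh\iota|>\frac\zeta4(\iota+\zeta\alpha)\Big)\le2\exp\Big(-\frac{cN'\zeta^2(\iota+\zeta\alpha)}{J_0}\Big)\le2e^{-cN'\zeta\tau}.
\]
Take $N'=\lceil C(1+K)/(\zeta\tau)\rceil$, which is at most $N_\star$ by~\eqref{eq:absorb}. With probability at least $0.98$, every pair then satisfies $|\wh\iota-\iota|\le\frac\zeta2(\iota+\zeta\alpha)$. It follows that $|\log(\wh\iota+\zeta\alpha)-\Lambda(y,\Sigma)|\le\zeta$.

For a general point of $B_R\times\mc U$, choose a pair from the covers that is within $\omega$ of it in both seminorms. Let $\wh\Lambda$ be the value $\log(\wh\iota+\zeta\alpha)$ of that pair. By~\eqref{eq:lip}, the error is at most $2\omega+2\zeta\le4\omega$. The operation count follows from the sizes of the covers.
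\end{proof}

\subsection{Proofs of Section~\ref{sec:recourse}}

Let $w(x)=\log(W(x)+\zeta\alpha)$. Taking suprema over $\mc D\times\mc U$ in~\eqref{eq:lip} gives
\begin{equation}\label{eq:wlip}
|w(x)-w(y)|\le p_1(x-y)+\zeta\qquad\text{for all }x,y\in B_r.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:recourse}]
The complexity bounds follow from Theorem~\ref{thm:surrogate} and the sizes of the covers. The labels $e(y)$ are distinct vertices of the cube. A convex combination of them is therefore a vertex only if $\pi$ is concentrated on one point. Hence $x\in V$ exactly when $p_1(x-y)\le\omega$ for some safe $y$.

Assume the event of Theorem~\ref{thm:surrogate}. Let $x\in B_r$ and $y\in\mc Y(B_r)$ satisfy $p_1(x-y)\le\omega$. By~\eqref{eq:wlip}, $|w(x)-w(y)|\le2\omega$. By~\eqref{eq:lip}, restricting the supremum in $w(y)$ to $\mc Y(\mc D)\times\mc Y(\mc U)$ changes it by at most $3\omega$. Replacing $\Lambda$ by $\wh\Lambda$ changes it by at most $4\omega$. Thus
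\[
|w(x)-\wh w(y)|\le9\omega.
\]
Every $x\in B_r$ has such a point $y$. If $W(x)\le\alpha$, then $y$ is safe, so $x\in V$. Conversely, if $y$ is safe, then $W(x)\le(1+\zeta)\alpha e^{18\omega}\le e^\eta\alpha$. This proves~\eqref{eq:sandwich}. Intersecting it with $\mc A$ proves the corollary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
Let $T=\lfloor4R^2U_1^2/\omega^2\rfloor$ and $\delta=1/(10(T+1))$. We grow a tree of depth $T$ from any root in $\mc A$. At a node $y$, call the oracle. If it confirms $y$, then $y$ is a solution and has no children. If it returns $f$, run the sampler on $f$. Unless the depth is $T$, create the children of Lemma~\ref{lem:cover}, using $\mc C=\mc A$, $h=\omega$ and the vectors $u_j$ just recorded.

By~\eqref{eq:absorb}, the factor $\log(1/\delta)$ is absorbed in $N_\star$. So each call is followed by at most $d^2N_\star$ expected queries, and the tree has at most $(2N+1)^T\le e^{CK}$ nodes.

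Suppose that the oracle returns $f$ at $y$, that~\eqref{eq:wlip} holds for the sample drawn there, and that $x^\star\in\mc A$ has $W_f(x^\star)\le\alpha$. Then
\[
p_1(x^\star-y)\ge\eta/2-\log(1+\zeta)-\zeta>\omega.
\]
By Lemma~\ref{lem:cover}(i), some child reduces the squared distance to $x^\star$ by more than $\omega^2/U_1^2$. Follow such children from the root. The initial squared distance is at most $4R^2$, so this situation cannot occur at $T+1$ successive nodes. The path must therefore reach a confirmed node.

For (i), fix $x^\star$ with $W_{\mc F}(x^\star)\le\alpha$. The argument uses at most $T+1$ samples along the path, and each fails with conditional probability at most $\delta$.

For (ii), build the tree using at each node a sample for which~\eqref{eq:wlip} holds. Such a sample exists by Theorem~\ref{thm:complete}. Let $\mc F'$ consist of the models returned in the tree. By hypothesis, some $x^\star\in\mc A$ has $W_{\mc F'}(x^\star)\le\alpha$. The argument above then yields a confirmed node.
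\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

We use three standard facts.

(a) If $w$ is uniform on the unit sphere of $\R^p$ and $v$ is a unit vector, then $\PP(\ip wv\ge t)\le e^{-pt^2/2}$ for $t\ge0$~\cite{tkocz}. Hence a maximal set of unit vectors with pairwise inner products at most $1/8$ has at least $e^{p/128}$ elements.

(b) For $S\succeq0$, the function $t\mapsto\PP((x+G)^\top S(x+G)\le t)$ is log-concave. Indeed, the event is a convex set in $(G,t)$, and marginals of log-concave functions are log-concave~\cite{prekopa}.

(c) A noncentral $\chi^2_p(\mu)$ variable has Laplace transform $(1+2h)^{-p/2}\exp(-\mu h/(1+2h))$ at $h\ge0$. Raising its noncentrality by $\mu'$ thus amounts to adding an independent variable $Y(\mu')\ge0$ with Laplace transform $\exp(-\mu'h/(1+2h))$. This variable is a Poisson sum of $\chi^2_2$ variables, with mean $\mu'$ and variance $4\mu'$.

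\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Let $\theta'=\theta/5$. For a unit vector $w$ and $t>0$, define
\[
A_{w,t}=\{z:\ip wz\ge t,\ \|z\|\le(1+\theta')\sqrt d\}.
\]
By (a), a fixed point lies in $A_{w,t}$ with probability at most $\epsilon_t=\exp(-t^2/(2(1+\theta')^2))$ when $w$ is uniform. Compare a constant classifier with the classifier whose label is flipped on $A_{w,t}$. The runs of a $Q$-query algorithm on the two coincide except with probability $Q\epsilon_t$. Suppose that, for each $w$, no output is correct for both. Then $Q\ge1/(3\epsilon_t)$.

Let $\Sigma_w=I+(\kappa^2-1)ww^\top$, which belongs to $\mc U$. Let $Z$ have law $\mc N(Rw,\Sigma_w)$ or $\mc N(Rw,I)$. Then $\|Z\|\le R+\|G\|+\kappa|\ip wG|$. By Gaussian concentration, this is at most $\sqrt d+R+(\kappa+1)(q+2)$ except with probability $3e^{-2}\alpha<\alpha/2$. By the assumption on $d$, the last bound is at most $(1+\theta')\sqrt d$.

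(i) Let $\Phi(-q')=4\alpha$ and $t=R+\kappa q'$. If the classifier accepts everything, then~\eqref{eq:sandwich} forces $V\supseteq B_r$. If it rejects exactly $A_{w,t}$, then $W(rw)\ge\IR(Rw,\Sigma_w)\ge3.5\alpha>e^\eta\alpha$, so $rw\notin V$. The Gaussian tail estimate gives $q'\ge(1-\theta')q-C$. Hence $t^2/(1+\theta')^2\ge(1-\theta)(R+\kappa q)^2-C$, as required.

(ii) Let $t=R-q-2$. Compare the classifier that rejects everything with the one that accepts exactly $A_{w,t}$. For the latter, $\IR(Rw,I)\le e^{-2}\alpha+\alpha/2\le\alpha$.

(iii) For fixed random bits, a $Q$-query algorithm has at most $2^Q$ outputs. It therefore suffices to exhibit $e^{cd}$, respectively $e^{cd^2}$, classifiers whose functions $\IR$ are pairwise a constant apart in the supremum norm.

For the first bound, let the classifiers reject the halfspaces $\{\ip wz\ge0\}$, with $w$ in the set from (a). At $(w,I)$, one of them has rate $\Phi(1)$ and the others have rate at most $\Phi(1/8)$.

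For the second bound, let $p=\lfloor d/2\rfloor$ and use two blocks $z_1,z_2\in\R^p$ of coordinates. Concentration of Haar measure on $SO(p)$ gives $\PP(\Tr O>p/2)\le e^{-cp^2}$ for large $p$~\cite[Theorem~5.17]{meckes}. So there are $e^{cp^2}$ orthogonal matrices with pairwise inner products $\ip O{O'}\le p/2$. Let $f_O$ reject when $\ip{z_1}{Oz_2}\ge0$. Let $\Sigma_O$ agree with $I$ except for the cross-covariance $\E z_1z_2^\top=c_0O/\sqrt p$. For a small constant $c_0$, the matrix $\Sigma_O$ lies in $\mc U$.

Under $\mc N(0,\Sigma_O)$, the statistic $\ip{z_1}{O'z_2}/\sqrt p$ has mean $c_0\ip O{O'}/p$. It is a weighted sum of $2p$ independent $\chi^2_1$ variables, with weights of modulus $(1+O(p^{-1/2}))/(2\sqrt p)$. By the Berry--Esseen theorem, the rate of $f_{O'}$ at $(0,\Sigma_O)$ is $\Phi(c_0\ip O{O'}/p)+O(p^{-1/2})$. This is $\Phi(c_0)+o(1)$ if $O'=O$, and at most $\Phi(c_0/2)+o(1)$ otherwise.
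\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integers}]
Let $L_0=\log(1/\alpha)$, $l=L_0-2\eta$ and $p=\lfloor R^4L_0/(8100\eta^2)\rfloor$. If the constant in the hypothesis is small, then $R^2\le p\le d$ and $l\ge L_0/2\ge2$.

Let $X\sim\chi^2_p(9R^2/16)$ and $\Psi(t)=\log\PP(X\le t)$. Choose $t_0$ with $\Psi(t_0)=-l$. The classifier rejects $z$ when $z_1^2+\dots+z_p^2\le t_0$. We consider actions $x\in\R^p\subseteq\R^d$. By (c), $W(x)$ is nonincreasing in $\|x\|$. Thus
\begin{equation}\label{eq:inner}
W(x)\ge e^{-l}>e^\eta\alpha\qquad\text{if }\|x\|\le3R/4.
\end{equation}

We next show that $W(x)\le\alpha$ when $\|x\|=R$. Put $v=p+9R^2/8\le3p$. The Laplace transform in (c) gives $\log\E e^{-h(X-\E X)}\le vh^2$. Chernoff's bound then yields $t_0\ge\E X-2\sqrt{vl}$. Since $X$ has variance $2v$, Cantelli's inequality yields $\Psi(\E X+\sqrt{2v})\ge-\log2$. By (b), $\Psi$ is concave, so its slope at $t_0$ is at least
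\[
\frac{l-\log2}{2\sqrt{vl}+\sqrt{2v}}\ge\frac16\sqrt{\frac lv}\ge\frac1{15}\sqrt{\frac{L_0}p}=:h_0.
\]
Note that $h_0\le1/15$. Let $Y=Y(7R^2/16)$. For $\|x\|=R$, concavity and (c) give
\[
W(x)=\E e^{\Psi(t_0-Y)}\le e^{-l}\,\E e^{-h_0Y}\le e^{-l-R^2h_0/3}\le e^{-l-2\eta}=\alpha.
\]

We finish with the midpoint argument of~\cite{lvz}. By (a), there are $e^{p/128}$ points of norm $R$ in $\R^p$ with pairwise inner products at most $R^2/8$. They all belong to $V$. Their pairwise midpoints have norm at most $3R/4$, so by~\eqref{eq:inner} no midpoint belongs to $V$. Lift each point to $\Omega$. If two lifts had integer vectors that agree modulo $2$, their average would lie in $\Omega$ and have an integer vector. The midpoint would then belong to $V$. Hence $2^k\ge e^{p/128}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
In this proof, implied constants depend on $D$. The operator norm of $S$ is at most $2D$, and $\sigma=\sqrt2\|S\|_F$ is of order $\sqrt d$. The distribution function $\Phi_d$ of $(G^\top SG-\Tr S)/\sigma$ therefore converges to $\Phi$, uniformly over the graphs. By (b), $\log\Phi_d$ is concave. Hence the derivatives of $\Phi_d$ also converge to that of $\Phi$, uniformly on compact sets.

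Let $x\in\mc A$. Diagonalizing $S$ and using (c), we obtain $\IR(x,I)=\E\,\Phi_d(-Y/\sigma)$ for a variable $Y\ge0$ with mean $x^\top Sx$ and variance $4\|Sx\|^2$. In particular, $\E Y^2=O(R^4)$.

Fix $\epsilon\in(0,1)$. Since $R^2=o(\sigma)$, both $\PP(Y>\epsilon\sigma)$ and $\E[Y\mathbf 1\{Y>\epsilon\sigma\}]/\sigma$ are $o(R^2/\sigma)$. On the event $Y\le\epsilon\sigma$,
\[
\Phi_d(0)-\Phi_d(-Y/\sigma)=\big(1+O(\epsilon)+o(1)\big)\frac{Y}{\sigma\sqrt{2\pi}}.
\]
As $\epsilon$ is arbitrary, we conclude that, uniformly on $\mc A$,
\[
\IR(x,I)=\Phi_d(0)-\frac{x^\top Sx+o(R^2)}{\sigma\sqrt{2\pi}}.
\]

For large $d$, the rate of the given point $x$ exceeds the minimum by at most $e^{2\eta}-1\le3\eta$. So $x^\top Sx$ is within $(O(c')+o(1))R^2$ of its maximum over $\mc A$. By convexity, we can move the coordinates of $x$ to endpoints, one at a time, without decreasing $x^\top Sx$. At a vertex of $\mc A$, the value of $x^\top Sx$ is $4R^2/d$ times the size of the corresponding cut. The resulting cut is thus within $(O(c')+o(1))d$ of the maximum. A small enough $c'$ completes the proof.
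\end{proof}

\end{document}
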